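# Verifying Stability Almost Everywhere: Polynomial Systems under Arbitrary Switching or Guarded Switching with Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global asymptotic stability of polynomial systems is undecidable, and stable systems can lack polynomial, rational, and even semialgebraic Lyapunov functions. This paper shows that stable systems without proofs are exceptional. Fix the dimension $n$, the number of modes $m$, and an odd degree bound $d$. Then Lebesgue-almost every polynomial system that is uniformly globally asymptotically stable under arbitrary switching has a global rational Lyapunov function. Single ODEs are included. Almost every such system also has a proof in differential dynamic logic (dL), using ghost switching and the multiple Lyapunov function rule of Tan, Mitsch, and Platzer. Without ghost switching, polynomial Lyapunov functions fail on an open set of planar cubic systems. Completeness almost everywhere extends to semialgebraic state-dependent and guarded switching, provided stability survives some positive relative tolerance in the switching conditions. Finally, if $n\ge2$, $d\ge3$, and $(m-2)(d+1)\ge 2n-2$, a sound algorithm decides stability under arbitrary switching on an open set of full measure. Stability includes uniform boundedness throughout.

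## 1 Introduction

Stability of a switching design is usually established in two steps: find Lyapunov functions, then check that they imply stability. Tan, Mitsch, and Platzer [22] made the second step fully formal by deriving stability proof rules in differential dynamic logic (dL). In one case study they also introduced *ghost switching*, which subdivides a mode without changing its dynamics so that each part can have its own polynomial Lyapunov function. Their goal of fully automated verification raises a converse question: *which stable systems have such a proof?*

The worst-case answers are negative, already for one mode. A globally asymptotically stable polynomial ODE may have no polynomial [4], rational [3], or continuous semialgebraic [23] Lyapunov function, and the property is undecidable [14, 20]. The established algebraic converse theorems assume linearity [16], homogeneity [3], or exponential stability on a bounded region [17].

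This paper gives a positive answer outside a null set of coefficients. It considers systems with $m$ polynomial modes on $\mathbb R^n$, each of degree at most an odd number $d$ and vanishing at the origin.

- *Rational Lyapunov functions (Theorem 6).* Almost every system that is stable under arbitrary switching has a global rational Lyapunov function. Along any line obtained by varying one radial damping coefficient, there are at most two exceptions.
- *Completeness (Theorem 7).* With ghost switching, the rules of [22] prove almost every such system stable. The same holds for state-dependent and guarded systems that remain stable under some positive tolerance in their switching conditions. Each proof covers a box of coefficients.
- *Decidability (Theorem 10).* If $n\ge2$, $d\ge3$, and $(m-2)(d+1)\ge2n-2$, stability under arbitrary switching can be decided on an open set of full measure.

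The central observation is that two numbers account for every failure of robustness: the worst growth rates at the origin and at infinity. A stable manifold argument shows that neither is positive in a stable system. Radial damping shifts both, so almost surely neither is zero. When both are negative, a stable system has an algebraic certificate.

Section 3 develops this argument and Section 4 treats unstable systems. Section 5 shows that ghost switching cannot be omitted. The proofs are in Appendices A and B.

## 2 Background

### 2.1 Switching Laws as Hybrid Programs

Fix $n,m\ge1$ and an odd $d\ge1$. Let $\Theta$ be the vector space of tuples $f=(f_1,\dots,f_m)$ of polynomial vector fields on $\mathbb R^n$ of degree at most $d$ with $f_p(0)=0$. "Almost every" refers to Lebesgue measure on $\Theta$. Write $\mathcal L_fV=\nabla V\cdot f$ and
$$w(x)=(1+|x|^2)^{(d-1)/2},\qquad \mathbf r=(w(x)x,\dots,w(x)x)\in\Theta .$$

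A *switching law* consists of domains $Q_p$ and guards $G_{pq}$, with $G_{pp}=\mathbb R^n$. These are semialgebraic sets defined over $\mathbb Q$. A *run* is a finite concatenation of solution arcs, possibly of duration zero. An arc in mode $p$ solves $x'=f_p(x)$ inside $Q_p$, and a switch from $p$ to $q$ takes place in $G_{pq}$. Runs are modeled by the guarded switching program of [22], with mode variable $\mathit{md}$:
$$\bigcup_p \mathit{md}:=p;\ \Big(\bigcup_{p,q}(?\mathit{md}=p;\,?G_{pq};\,\mathit{md}:=q);\ \bigcup_p(?\mathit{md}=p;\ x'=f_p(x)\,\&\,Q_p)\Big)^*.$$
*State-dependent switching* is the case where all guards are $\mathbb R^n$. In *arbitrary switching*, all domains are $\mathbb R^n$ too.

For a *tolerance* $s\ge0$ and a set $D$, put
$$D^s=\{x:\ |x-y|\le s|y|\text{ for some }y\in D\}.$$
Let $\alpha(f,s)$ be the program above with domains $Q_p^s$ and guards $G_{pq}^s$. It allows a relative error $s$ when switching conditions are evaluated. The nominal system is $\alpha(f,0)$. For arbitrary switching, $s$ has no effect.

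### 2.2 Stability Specifications

**Definition 1 (Stability).** A system is *stable* if it has all three of these properties.

- **(S)** For each $\varepsilon>0$ there is $\delta>0$ such that runs starting in $|x|<\delta$ stay in $|x|<\varepsilon$.
- **(A)** For all $\varepsilon,\delta>0$ there is $T$ such that runs starting in $|x|<\delta$ satisfy $|x(t)|<\varepsilon$ whenever $t\ge T$.
- **(B)** For each $\delta>0$ there is $R$ such that runs starting in $|x|<\delta$ stay in $|x|<R$.

The dL formula $\mathrm{UGpAS}(\alpha)$ of [22] expresses (S) and (A). Property (B) is part of the definition of Goebel, Sanfelice, and Teel [11]. It follows from the premises of the rules below, so a converse theorem can only concern systems that satisfy it. Put
$$\mathrm{Stab}(\alpha)\equiv \mathrm{UGpAS}(\alpha)\land\forall\delta{>}0\,\exists R\,\forall x\,(|x|<\delta\to[\alpha]\,|x|<R).$$
For a single ODE on $\mathbb R^n$, Definition 1 is ordinary global asymptotic stability.

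### 2.3 Proof Rules and Ghost Switching

Rule $\mathrm{MLF}_G$ of [22] requires polynomials $V_p$ such that:

1. each $V_p$ is positive definite and radially unbounded;
2. $\mathcal L_{f_p}V_p$ vanishes at $0$ and is negative on $\overline{Q_p}\setminus\{0\}$;
3. $V_q\le V_p$ on $G_{pq}$.

Rule MLF, for state-dependent switching, replaces the last premise by $V_p=V_q$ on $Q_p\cap Q_q$. Rule CLF uses one common polynomial.

**Definition 2 (Ghost certificate).** Let finitely many closed rational polyhedra $C_i$ cover $\mathbb R^n$. The *ghost refinement* has modes $(p,i)$ with ODE $x'=f_p(x)$ and domain $Q_p\cap C_i$. The guard from $(p,i)$ to a different mode $(q,j)$ is $G_{pq}\cap Q_p\cap C_i\cap C_j$. A *ghost certificate* is such a cover together with polynomials $V_{p,i}\in\mathbb Q[x]$ that satisfy premises 1–3 for the refinement.

A compact analytic arc meets a polyhedron in finitely many points and subarcs. Hence the refinement has the same trajectories as the original system. For state-dependent switching, a ghost certificate also satisfies the premises of MLF, since premise 3 applies in both directions on overlapping domains.

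## 3 Certificates for Almost Every Stable System

### 3.1 Growth Rates at the Origin and at Infinity

*Compactification.* Let $\widehat M=\{(\cos\psi,\sin\psi,z):|z|=1\}\subset\mathbb R^{n+2}$, and let $M$ be its part with $0\le\psi\le\pi/2$. The boundary of $M$ consists of two spheres, $M_0$ at $\psi=0$ and $M_\infty$ at $\psi=\pi/2$. The map $\iota$ given by $\tan\psi=|x|$ and $z=x/|x|$ identifies $\mathbb R^n\setminus\{0\}$ with the interior $M^\circ$.

Let $f_p^{(k)}$ be the homogeneous part of $f_p$ of degree $k$, and put
$$F_p=\sum_{k=1}^d\sin^{k-1}\!\psi\,\cos^{d-k}\!\psi\; f_p^{(k)}(z),\qquad a_p=z\cdot F_p .$$
Define the polynomial vector field $g_p$ on $\widehat M$ by
$$\psi'=a_p\sin\psi\cos\psi,\qquad z'=F_p-a_pz. \tag{1}$$
On $M^\circ$, this is the time-rescaled ODE $x'=f_p(x)/w(x)$, and $(\log|x|)'=a_p$. Each of $M_0,M^\circ,M_\infty$ is invariant.

Near $\widehat M$, extend $g_p$ equivariantly and $a_p$ invariantly under positive scalings of the factors $\mathbb R^2$ and $\mathbb R^n$. A fixed cutoff then makes them smooth and compactly supported on $\mathbb R^{n+2}$.

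*Paths.* Let $\mathcal U$ be the set of measurable controls $u:\mathbb R\to\{u_p\ge0,\ \sum u_p=1\}$. It is compact and metrizable in the weak-* topology. The *path* of $\omega=(\xi,u)$ solves $\xi'=\sum u_pg_p(\xi)$ with value $\xi$ at time $0$. Write $\int a$ for the integral of $\sum u_pa_p$ along it.

On compact time intervals, paths and these integrals depend continuously on $(f,\xi,u)$; see [10]. So the time-one shift $S$ is a homeomorphism, and $A(\omega)=\int_0^1a$ is continuous.

*Admissible paths.* Let $K_p$ and $K_{pq}$ be the closures of $\iota(Q_p\setminus\{0\})$ and $\iota(G_{pq}\setminus\{0\})$. A *word* $(p_1,t_1)\cdots(p_k,t_k)$ follows each $g_{p_i}$ in turn for time $t_i\ge0$. The *violation* of its path is the largest of the following distances, capped at $1$:

- from a point of the $i$th arc to $K_{p_i}$;
- from the $i$th switching point to $K_{p_ip_{i+1}}$.

Let $\Omega$ consist of the pairs $(\xi,u)$ such that, on every interval $[-k,k]$, the control $u$ is a weak-* limit of words whose paths, passing through $\xi$ at time $0$, have violation tending to $0$.

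By Grönwall's inequality, violation is locally Lipschitz in $(f,\xi)$, uniformly over words of bounded duration. Consequently $\{(f,\omega):\omega\in\Omega\}$ is closed, and $\Omega$ is a compact $S$-invariant subset of $M\times\mathcal U$. For arbitrary switching, $\Omega=M\times\mathcal U$.

Below, a *measure* is an $S$-invariant probability measure on $\Omega$. Each ergodic measure lives over exactly one of $M_0,M^\circ,M_\infty$. For $*\in\{0,\infty\}$ define
$$\beta_*(f)=\max\Big\{\int A\,d\mu:\ \mu\text{ lives over }M_*\Big\},\qquad\max\emptyset=-\infty .$$

**Lemma 3 (Stability bounds the rates).** *If $\alpha(f,s)$ is stable for some $s>0$, then no ergodic measure lives over $M^\circ$, and $\beta_0(f),\beta_\infty(f)\le0$.*

**Lemma 4 (Zero rates are rare).** *Each $\beta_*$ is upper semicontinuous, and $\beta_*(f+\kappa\mathbf r)=\beta_*(f)+\kappa$. Hence $\mathcal N=\{\beta_0=0\}\cup\{\beta_\infty=0\}$ meets every line parallel to $\mathbf r$ at most twice and is a null set.*

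**Lemma 5 (Smooth certificates).** *Suppose $\int A\,d\mu<0$ for every ergodic measure. Then there are $\eta,\delta>0$ and smooth functions $\varphi_p$ on $\mathbb R^{n+2}$ such that*

- *$\mathcal L_{g_p}\varphi_p+a_p\le-\eta$ within distance $\delta$ of $K_p$, and*
- *$\varphi_q\le\varphi_p$ at points within distance $\delta$ of both $K_p$ and $K_{pq}$.*

The functions $|x|e^{\varphi_p(\iota(x))}$ are therefore multiple Lyapunov functions with a uniform margin at every scale. The next two subsections make them algebraic.

### 3.2 Arbitrary Switching

Let $\mathcal S\subset\Theta$ be the set of systems that are stable under arbitrary switching.

**Theorem 6 (Rational Lyapunov functions).** *The set $\mathcal S\setminus\operatorname{int}\mathcal S$ is null and meets every line parallel to $\mathbf r$ at most twice. Moreover, $f\in\operatorname{int}\mathcal S$ if and only if there are $P\in\mathbb Q[x]$, $j\in\mathbb N$, and $c,C>0$ such that*
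$$V=\frac{P(x)}{|x|^{2j}(1+|x|^2)^j}$$
*satisfies, for all $x\ne0$ and all $p$,*
$$c|x|^2\le V\le C|x|^2,\qquad|\nabla V|\le C|x|,\qquad\mathcal L_{f_p}V\le-c\,w(x)|x|^2. \tag{2}$$

The proof finds $V=|x|^2\,\Psi\circ\iota$ for a polynomial $\Psi$ with
$$\Psi>0,\qquad\mathcal L_{g_p}\Psi+2a_p\Psi<0\qquad\text{on }\widehat M\text{, for all }p. \tag{3}$$
These conditions are linear in $\Psi$ and strict on a compact variety. By Schmüdgen's theorem [19], they have sum-of-squares proofs modulo the equations of $\widehat M$. Thus one hierarchy of semidefinite programs certifies almost every member of $\mathcal S$ at a finite level.

### 3.3 State-Dependent and Guarded Switching

Guards impose non-strict inequalities between Lyapunov functions, which an arbitrary approximation can destroy. Interpolation with nonnegative local weights preserves them exactly. The interpolation cells then serve as ghost modes.

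**Theorem 7 (Completeness almost everywhere).** *For every switching law there is a null set in $\Theta$ such that the following holds for each $f$ outside it and each rational $s\ge0$. If $\alpha(f,s')$ is stable for some $s'>s$, then $f$ lies in the interior of a rational box $\mathcal B$ such that:*

1. *one ghost certificate is valid for all $\alpha(\theta,s)$ with $\theta\in\mathcal B$;*
2. *dL derives $\theta\in\mathcal B\to\mathrm{Stab}(\alpha(\theta,s))$, with the coefficients $\theta$ as symbolic constants.*

*For arbitrary switching, both conclusions hold for every $f\in\operatorname{int}\mathcal S$, and hence for almost every $f\in\mathcal S$.*

Here dL includes the invariance axiomatization of [18]. For almost every $f$, stability with some positive tolerance is thus *equivalent* to having a ghost certificate with some positive tolerance.

For arbitrary switching, no sound method that knows the coefficients only to finite precision can certify more systems. Such a method necessarily certifies a neighborhood of its input.

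## 4 Deciding Stability Almost Everywhere

This section concerns arbitrary switching and assumes
$$n\ge2,\qquad d\ge3,\qquad(m-2)(d+1)\ge2n-2. \tag{4}$$
Examples are three cubic modes in $\mathbb R^3$, or three modes in $\mathbb R^n$ with odd $d\ge\max(3,2n-3)$.

A decision procedure needs finite evidence of instability. An invariant measure is not such evidence, so recurrent paths must be closed into cycles that survive perturbation.

Let $X$ be $M^\circ$ or $M_\infty$, and write $g_u=\sum u_pg_p$. A *regular cycle* is a closed path in $X$ given by a word with positive durations, such that the derivative of its endpoint with respect to the durations is onto the tangent space of $X$. A *Goh path* is a path in $X$ with a nonzero solution $\lambda$ of the adjoint equation $\lambda'=-\lambda Dg_u$ that annihilates all $g_p$ and all $[g_p,g_q]$ along the path.

**Lemma 8 (Genericity).** *Assume (4). For almost every $f$ and both choices of $X$:*

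1. *the $g_p$ have no common zero in $X$;*
2. *among the pairs $(\xi,u)\in X\times\mathbb R^m$ with $\sum u_p=1$ and $g_u(\xi)=0$, those where $Dg_u(\xi)$ is invertible on $T_\xi X$ are dense;*
3. *every Goh path in $X$ is constant.*

**Lemma 9 (Closing).** *Let $f$ have these three properties. Let $\mu$ be an ergodic measure over $X$ whose controls satisfy $u_p\ge\varepsilon>0$ for all $p$. If $X=M_\infty$, assume also $\int A\,d\mu>0$. Then $X$ contains a regular cycle, which has $\int a>0$ if $X=M_\infty$.*

**Theorem 10 (Decidability almost everywhere).** *Assume (4). There is an algorithm that reads rational approximations of $f\in\Theta$, correctly decides whether $f\in\mathcal S$ whenever it halts, and halts on an open set of full measure.*

Because this set is open, the result also applies to rational inputs. In any fixed full-dimensional box, the fraction of points of the grid of mesh $1/k$ on which the algorithm halts tends to $1$ as $k\to\infty$.

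## 5 Case Study: A Planar Cubic System

Liu and Fitzsimmons [15] found a stable homogeneous cubic with no polynomial Lyapunov function. Their obstruction persists under perturbation, so it cannot be discarded as a null set. Consider
$$x'=-x+h(x),\qquad h(x)=(4x_1^2-6x_2^2)\,x+|x|^2(-x_2,x_1). \tag{5}$$

**Proposition 11 (Ghost switching is needed).** *Let $n=2$, $d=3$, and $m\ge1$. Every system whose modes are sufficiently close to (5) lies in $\operatorname{int}\mathcal S$, but no polynomial satisfies the premises of CLF for it.*

Under arbitrary switching, MLF and $\mathrm{MLF}_G$ force all $V_p$ to coincide. So none of the three rules applies directly to these systems. By Theorem 7, each of them has a proof after ghost switching.

## 6 Related Work

*Converse Lyapunov Theorems.* The closest algebraic result is due to Ahmadi and El Khadir [3], who construct rational Lyapunov functions for homogeneous ODEs and show that homogeneity cannot simply be dropped. For polynomial fields, Theorem 6 drops it outside a null set and adds switching. Andrieu, Praly, and Astolfi [5] construct global Lyapunov functions when an ODE and its homogeneous approximations at zero and infinity are all asymptotically stable. Lemmas 3 and 4 show that such extra hypotheses follow almost everywhere from stability alone. Piecewise interpolation of Lyapunov functions on bounded regions is developed by Hafstein [12].

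*Ergodic Theory and Geometric Control.* Shevchenko, Liu, and Liu [20] characterize stability of homogeneous ODEs by the maximal mean radial rate, which $\beta_0$ and $\beta_\infty$ generalize. Lemma 5 adapts the subaction construction of ergodic optimization [13]. Lemma 13 below is an instance of the Lyapunov–Perron construction in Pesin theory [6]. The shift on paths and the use of increasing control ranges come from Colonius and Kliemann [10]. Regular cycles use Sussmann's normal reachability [21]. Lemma 8(3) is a fixed-degree counterpart of a genericity theorem of Chitour, Jean, and Trélat [9].

*Completeness in dL.* The logic is complete for semialgebraic ODE invariants [18] and for robust reachability [1]. The first result checks a given invariant but does not guarantee that a suitable one exists. Theorem 7 supplies the invariants for stability, over unbounded time and space.

## 7 Conclusion

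Ghost switching turns existing Lyapunov rules into a method that is complete almost everywhere for arbitrary switching, and for state-dependent and guarded switching with tolerance. Under (4), almost every system that is unstable under arbitrary switching can also be recognized.

The results give no bound on certificate size. A sparse family of systems that is not closed under adding $\kappa\mathbf r$ may lie entirely in the exceptional set. Time-dependent switching is not treated. It remains open whether the tolerance in Theorem 7 or condition (4) in Theorem 10 can be removed. In particular, Theorem 10 does not cover one or two modes.

## A Proofs

Constants and auxiliary symbols are local to each proof. Standard facts on semialgebraic sets (curve selection, stratification, choice, and dimension) are taken from [8].

### A.1 Growth Rates

The first auxiliary lemma turns paths near $\Omega$ into actual runs.

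**Lemma 12 (Tolerance).** *For each $s>0$ there is $\delta>0$ with the following property. Let $(\xi,u)\in\Omega$ and $\tilde\xi\in M^\circ$. Suppose the paths of $(\xi,u)$ and $(\tilde\xi,u)$ stay within $\delta$ of each other on a compact interval $I$. Put $x(t)=\iota^{-1}(\tilde\xi(t))$. Then there are runs of $\alpha(f,s)$ whose endpoints converge to those of $x|_I$ and whose durations converge to $\int_I dt/w(x(t))$.*

*Proof.* Let $D$ be a domain or guard, and let $K$ be the closure of $\iota(D\setminus\{0\})$. Each point of $K$ has a neighborhood $O$ with $\iota^{-1}(O)\subset D^s$. This is clear for points of $M^\circ$.

At a boundary point, curve selection gives a continuous curve in $\iota(D\setminus\{0\})$ converging to that point. The curve takes every sufficiently small, or every sufficiently large, value of the norm. So for $\iota(x)$ near the point, there is $y\in D$ with $|y|=|x|$ and $\big|x/|x|-y/|y|\big|\le s$. Thus $x\in D^s$.

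By compactness, there is $\delta<1/3$ such that $\operatorname{dist}(\iota(x),K)<3\delta$ implies $x\in D^s$, for each of the finitely many sets $D$.

Take words converging to $u$ as in the definition of $\Omega$. Their paths through $\tilde\xi$ converge uniformly on $I$ and eventually have violation below $3\delta$ there. Undoing the time change gives the required runs. ∎

The second shows that growth on a boundary sphere is followed by a path in the interior.

**Lemma 13 (Leaving the boundary).** *Let $\mu$ be an ergodic measure over $M_\infty$ with $\chi=\int A\,d\mu>0$. For $\mu$-almost every $(\xi,u)$ and every $\delta>0$, there is $\tilde\xi\in M^\circ$ such that the paths of $(\xi,u)$ and $(\tilde\xi,u)$ stay within $\delta$ for $t\ge0$ and approach each other as $t\to\infty$. Over $M_0$, the same holds for $t\le0$ and $t\to-\infty$.*

*Proof.* Consider $M_\infty$. Let $L(j,i)$ be the derivative of the flow in $\mathbb R^{n+2}$ from time $i$ to time $j$ along the path. Linearizing (1) at $\psi=\pi/2$ gives
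$$d\psi(L(j,0)v)=d\psi(v)\exp\Big(-\int_0^ja\Big). \tag{6}$$

Choose $0<\gamma<\chi$ such that every negative Lyapunov exponent is below $-3\gamma$. Oseledets' theorem with tempered constants [6] gives, almost surely, an invariant splitting $E_i\oplus H_i$ into the parts with negative and nonnegative exponents. Its projections $\Pi_i,\Pi_i'$ satisfy, for $i\ge0$,
$$\begin{aligned}\|L(j,i)\Pi_i\|&\le Ce^{\gamma i/4}e^{-2\gamma(j-i)}&&(j\ge i),\\ \|L(j,i)\Pi'_i\|&\le Ce^{\gamma i/4}e^{\gamma(i-j)/4}&&(j\le i).\end{aligned}\tag{7}$$
By Birkhoff's theorem, the exponential factor in (6) is $e^{(\chi+o(1))|j|}$ as $j\to-\infty$. Comparison with (7) shows that $d\psi$ vanishes on $H_0$. So there are arbitrarily small multiples $v$ of a fixed vector in $E_0$ with $d\psi(v)<0$.

Under the control $u$, the deviation of a nearby path at integer times obeys
$$v_{j+1}=L(j+1,j)v_j+R_j(v_j).$$
Here $R_j(0)=0$ and $DR_j(0)=0$, and the second derivatives are uniformly bounded. This recursion is satisfied by any solution of
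$$v_j=L(j,0)v+\sum_{0\le i<j}L(j,i+1)\Pi_{i+1}R_i(v_i)-\sum_{i\ge j}L(j,i+1)\Pi'_{i+1}R_i(v_i).$$

Use the norm $\sup_{j\ge0}e^{\gamma j}|v_j|$ and the ball of radius $\varrho=2C|v|$. By (7), both sums are $O(\varrho^2e^{-7\gamma j/4})$ on this ball, and their Lipschitz constant in this norm is $O(\varrho)$. For small $v$, the contraction principle gives a solution with
$$|v_j|\le\varrho e^{-\gamma j},\qquad v_0=v+O(|v|^2).$$

Therefore $0<\psi(\xi+v_0)<\pi/2$ for small $v$. Normalizing the two factors of $\mathbb R^2\times\mathbb R^n$ maps paths near $\widehat M$ to paths in $\widehat M$. It sends $\xi+v_0$ to the required $\tilde\xi$. Grönwall's inequality handles noninteger times.

Over $M_0$, the sign in the exponent of (6) is reversed, so the same proof applies in reversed time. ∎

*Proof of Lemma 3.* An ergodic measure over $M^\circ$ has a recurrent point. Its path returns arbitrarily close to its initial point $\iota(x_0)$ at arbitrarily large integer times. Each return contributes a fixed positive amount to $\int dt/w$, so this integral diverges. Lemma 12 with $\tilde\xi=\xi$ gives arbitrarily long runs that start and end near $x_0\ne0$. This contradicts (A).

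If $\beta_\infty>0$, some ergodic measure over $M_\infty$ has $\int A\,d\mu>0$. Lemmas 13 and 12 give runs that start in a bounded set and end arbitrarily far away. This contradicts (B).

If $\beta_0>0$, the same lemmas give runs that start arbitrarily close to $0$ and end near a fixed nonzero point. This contradicts (S). ∎

*Proof of Lemma 4.* Let $f^k\to f$, and take maximizing measures over $M_*$ whenever they exist. Every weak limit is invariant for the shift of $f$, by joint continuity. It is carried by the set $\Omega$ of $f$, because $\{(f,\omega):\omega\in\Omega\}$ is closed. The functions $A$ converge uniformly. This proves upper semicontinuity, so $\mathcal N$ is Borel.

Adding $\kappa\mathbf r$ replaces $F_p$ by $F_p+\kappa z$ and $a_p$ by $a_p+\kappa$. By (1), it leaves $g_p$ unchanged on both boundary spheres. It therefore leaves the parts of $\Omega$ over them and their measures unchanged, while $A$ increases by $\kappa$. Fubini's theorem shows that $\mathcal N$ is null. ∎

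*Proof of Lemma 5.* First, there is an integer $k\ge2$ such that every word path of duration $k$ and violation at most $1/k$ has $\int a\le-1$.

Otherwise choose a counterexample $\omega_k$ for each $k$, extending its control arbitrarily. The averages $\frac1k\sum_{j<k}\delta_{S^j\omega_k}$ have an invariant weak limit $\mu$ with $\int A\,d\mu\ge0$. As $k\to\infty$, all accumulation points of $S^j\omega_k$ with $\sqrt k\le j\le k-\sqrt k$ lie in $\Omega$. So $\mu$ is carried by $\Omega$, and its ergodic decomposition contradicts the hypothesis.

Put $\delta=1/(3k)$ and $\eta=1/(4k)$. Cutting into blocks of length $k$ shows that a word path of duration $t$ and violation at most $3\delta$ satisfies
$$\int(a+2\eta)\le C-t/(2k).$$
This is negative for $t>t_0$, where $t_0$ is a constant. Choose $\Lambda$ with $\Lambda\delta>t_0(\max_p\|a_p\|_\infty+2\eta)$. For a word $\sigma$ started at $\xi\in\mathbb R^{n+2}$, put
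$$J(\xi,\sigma)=\int(a+2\eta)-\Lambda\max(0,\ \text{violation}-2\delta).$$

Let $\hat\varphi_p(\xi)$ be the supremum of $0$ and all $J(\xi,\sigma)$, where $\sigma$ begins in mode $p$ and has duration at most $t_0$. The functions $J(\cdot,\sigma)$ in this family are uniformly Lipschitz, so $\hat\varphi_p$ is Lipschitz.

The supremum is unchanged if the condition "duration at most $t_0$" is replaced by "violation at most $3\delta$". Indeed, a word with $J>0$ that satisfies either condition satisfies both. This second description gives two inequalities.

- Suppose the $g_p$-arc from $\xi$ to $\xi(t)$ stays within $2\delta$ of $K_p$. Prefixing $(p,t)$ to a word does not change its penalty, and $(p,t)$ alone has no penalty. Hence
$$\hat\varphi_p(\xi)\ge\int_0^t(a_p+2\eta)+\hat\varphi_p(\xi(t)).$$
- Suppose $\xi$ is within $2\delta$ of both $K_p$ and $K_{pq}$. Prefixing $(p,0)$ gives $\hat\varphi_p(\xi)\ge\hat\varphi_q(\xi)$.

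By Rademacher's theorem, $\mathcal L_{g_p}\hat\varphi_p+a_p\le-2\eta$ almost everywhere in the open $2\delta$-neighborhood of $K_p$.

Convolve all $\hat\varphi_p$ with one nonnegative mollifier of radius $\varepsilon<\delta$. On the $\delta$-neighborhoods, the order inequalities are preserved exactly. The differential inequalities are preserved up to $O(\varepsilon)$, since $\hat\varphi_p$, $g_p$, and $a_p$ are Lipschitz. Take $\varepsilon$ small. ∎

### A.2 Algebraic Certificates

*Proof of Theorem 6.* For any norm on $\Theta$,
$$|\theta_p(x)-f_p(x)|\le C\|\theta-f\|\,w(x)|x|. \tag{8}$$
So (2) persists, with a smaller $c$, for $\theta$ near $f$. It implies $f\in\operatorname{int}\mathcal S$.

If $f\in\operatorname{int}\mathcal S$, then $f+\kappa\mathbf r\in\mathcal S$ for some $\kappa>0$. Lemmas 3 and 4 give $f\notin\mathcal N$. Every $f\in\mathcal S\setminus\mathcal N$ satisfies the hypothesis of Lemma 5, by Lemma 3. It therefore suffices to derive (2) from that hypothesis. This gives $\operatorname{int}\mathcal S=\mathcal S\setminus\mathcal N$, and Lemma 4 gives the remaining claims.

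Let $\Gamma$ be the group generated by the maps that send $(\cos\psi,\sin\psi,z)$ to
$$(-\cos\psi,\sin\psi,-z)\qquad\text{and}\qquad(\cos\psi,-\sin\psi,-z).$$
Since $d$ is odd, both maps change $F_p$ to $-F_p$. They thus preserve $a_p$ and $g_p$. The four images of $M$ are invariant and cover $\widehat M$. So every ergodic measure on $\widehat M\times\mathcal U$ has $\int A\,d\mu<0$.

The proof of Lemma 5 applies unchanged with all $K_p$ and $K_{pq}$ equal to $\widehat M$. The resulting $\varphi_p$ agree on $\widehat M$, and $e^{2\varphi_p}$ satisfies (3). Approximate it in $C^1$ by a polynomial with rational coefficients, then average over $\Gamma$. This gives an invariant polynomial $\Psi$ satisfying (3).

Each monomial $\cos^i\!\psi\,\sin^l\!\psi\;z^\nu$ of $\Psi$ has $i\equiv l\equiv|\nu|\pmod2$. Its pullback under $\iota$ is
$$x^\nu\,|x|^{l-|\nu|}\,(1+|x|^2)^{-(i+l)/2},$$
which is rational. Hence $V=|x|^2\,\Psi\circ\iota$ has the stated form. The bounds (2) follow from compactness of $\widehat M$, the estimate $\|D\iota\|\le C/|x|$, and the identity
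$$\mathcal L_{f_p}V=w|x|^2\,(\mathcal L_{g_p}\Psi+2a_p\Psi)\circ\iota.\qquad∎$$

*Proof of Theorem 7.* For each rational $s\ge0$, apply Section 3.1 to the law $(Q_p^s,G_{pq}^s)$, and discard its null set $\mathcal N$. There are countably many such sets.

Since $(D^s)^{\varepsilon}\subset D^{s+\varepsilon+s\varepsilon}$, stability of $\alpha(f,s')$ makes this law stable with a further positive tolerance. By Lemma 3, the hypothesis of Lemma 5 holds. For arbitrary switching, it holds throughout $\operatorname{int}\mathcal S$, as shown above. From now on write $Q_p,G_{pq}$ for $Q_p^s,G_{pq}^s$.

*Interpolation.* Put $W_p=|x|e^{\varphi_p\circ\iota}$. This function is comparable to $|x|$ and has bounded gradient. It satisfies $\mathcal L_{f_p}W_p\le-\eta wW_p$ on $\overline{Q_p}\setminus\{0\}$.

Write $x=\rho y$, with $\rho=|x|_\infty$ and $y$ on the boundary of $[-1,1]^n$. On each facet,
$$E_p(\rho,y)=W_p(\rho y)/\rho$$
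is a smooth function of $(\arctan\rho,y)$, including at $\rho=0$ and $\rho=\infty$. So $E_p$ and $\partial_yE_p$ converge uniformly at both ends, and $\rho\,\partial_\rho E_p$ tends uniformly to $0$ there.

Choose finely spaced rational levels $\rho_0<\dots<\rho_l$, with $\rho_0>0$ small and $\rho_l$ large. Triangulate the boundary of the cube by the Freudenthal triangulation of a fine uniform grid. Interpolate $E_p$ affinely in $y$ on each simplex and affinely in $\rho$ between consecutive levels. Extend it constantly in $\rho$ below $\rho_0$ and above $\rho_l$. Round all nodal values down to multiples of one sufficiently small rational number, and call the result $\tilde E_p$.

With these choices, $\tilde E_p-E_p$ and its derivatives under $\partial_y$ and $\rho\,\partial_\rho$ are as small as desired, uniformly on all cells.

The corresponding closed cells $C_i\subset\mathbb R^n$ are rational polyhedra. On each of them, $\rho$ is linear in $x$, and so is the product of $\rho$ with any affine function of $y$. Hence the continuous function $U_p=\rho\tilde E_p$ agrees on $C_i$ with a polynomial $U_{p,i}\in\mathbb Q[x]$ of degree at most two. In the identity
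$$\nabla(\rho E)=(E+\rho\,\partial_\rho E)\nabla\rho+\partial_yE\,(\rho Dy),$$
the factors $\nabla\rho$ and $\rho Dy$ are bounded. So $\nabla U_{p,i}-\nabla W_p$ is uniformly small on $C_i\setminus\{0\}$.

By (8), there are positive rationals $c_1,c_2,c_3$ and a rational box $\mathcal B$ around $f$ such that, for all $\theta\in\mathcal B$,
$$c_1|x|\le U_p\le c_2|x|\ \text{ on }\mathbb R^n,\qquad\mathcal L_{\theta_p}U_{p,i}\le-c_3w|x|\ \text{ on }\overline{Q_p}\cap C_i. \tag{9}$$

The sets $\iota(C_i\setminus\{0\})$ can be taken to have diameter below $\delta$. Then $E_q\le E_p$ at every node used to interpolate at a nonzero point of $G_{pq}\cap Q_p$. The weights are nonnegative and independent of $p$, and rounding is monotone. Therefore
$$U_q\le U_p\quad\text{on }G_{pq}\cap Q_p. \tag{10}$$

*Ghost certificate.* For a small rational $\varepsilon>0$, put $Y_{p,i}=U_{p,i}^2+\varepsilon|x|^2$. By (9), on $\overline{Q_p}\cap C_i\setminus\{0\}$,
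$$\mathcal L_{\theta_p}\log Y_{p,i}\le-cw,\qquad\mathcal L_{\theta_p}\log|x|^2\le Cw,$$
with $c,C>0$ independent of $\theta\in\mathcal B$. Choose an integer $k>C/c$ and set
$$V_{p,i}=|x|^2\,Y_{p,i}^{\,k}.$$
Premise 1 holds because $V_{p,i}(0)=0$ and $V_{p,i}\ge\varepsilon^k|x|^{2k+2}$ everywhere. Premise 2 follows from the choice of $k$ and $\theta_p(0)=0$. Premise 3 follows from (10), since the functions $U_p$ are continuous and nonnegative.

*Derivation in dL.* Platzer and Tan [18] show that every valid formula $P\to[x'=f(x)\,\&\,Q]P$, with $P,Q$ semialgebraic and $f$ polynomial, is derivable. Let $t$ be the clock and $\delta$ the initial radius in the specification of (A). Put $\kappa=c_3/c_2$ and
$$I_p\equiv t\ge0\land(1+\kappa t)U_p(x)\le c_2\delta,$$
$$\mathit{Inv}\equiv(t=0\land|x|<\delta)\lor\bigvee_p(\mathit{md}=p\land Q_p\land I_p).$$

The formula $\mathit{Inv}$ holds initially. If it holds and the controller selects mode $q$, then $I_q$ follows by real arithmetic from (9) and (10).

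By (9), $U_q'\le-\kappa U_q$ piecewise along solutions in $Q_q$. Thus $\theta\in\mathcal B\land I_q$ is an invariant of $x'=\theta_q(x),\ t'=1\ \&\ Q_q$, and its invariance is derivable. Differential weakening supplies $Q_q$ after the ODE. So $\mathit{Inv}$ is a derivable loop invariant.

It implies $t\ge0$ and $c_1(1+\kappa t)|x|\le c_2\delta$, which gives (A) by real arithmetic. The same derivation without the clock proves $c_1|x|\le c_2\delta$, which gives (S) and (B). ∎

### A.3 Instability

Three facts from geometric control are used for the system $\xi'=\sum u_pg_p(\xi)$; see [2, Chapters 5, 8, and 20].

- **Goh.** If the path of $u\in L^\infty([0,1],\mathbb R^m)$ is not a Goh path, the endpoint map sends every neighborhood of $u$ onto a neighborhood of the endpoint.
- **Nagano.** For analytic fields, the tangent space of an orbit is spanned by the fields and their iterated brackets.
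- **Krener.** If the fields are bracket generating near $\xi$, there are arbitrarily short words from $\xi$, with positive durations, whose endpoint has full rank in those durations.

*Proof of Lemma 8.* Use the coordinates $x\ne0$ on $M^\circ$. Cover $M_\infty$ by the hemispheres $\pm z_i>0$, with central projection. In each chart, of dimension $\nu\le n$, the $g_p$ are a common positive multiple of polynomial fields $h_p$ that depend linearly on $f_p$. A common positive factor does not affect the three claims.

At any point of a chart, the $(d-1)$-jets of the $h_p$ can be prescribed freely. On $M^\circ$, multiply polynomials of degree $d-1$ by a linear form that is nonzero at the point. On $z_n>0$, for example,
$$h_p(y)=(f_p^{(d)})_{<n}(y,1)-y\,(f_p^{(d)})_n(y,1),$$
and these include all fields of degree at most $d$.

A common zero imposes $m\nu>\nu$ independent conditions, which proves claim 1.

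By parametric transversality, the equilibria $(\xi,u)$ form an $(m-1)$-manifold, possibly empty, for almost every $f$. A singular derivative imposes one more independent condition. So the degenerate equilibria form a semialgebraic subset of dimension at most $m-2$ for almost every $f$. This proves claim 2.

For $\nu=1$, claim 3 follows from claim 1. Let $\nu\ge2$. Condition (4) gives $m\ge3$, so matrices of rank at most one have codimension $(\nu-1)(m-1)\ge\nu$. For almost every $f$, the matrix $(h_1,\dots,h_m)$ therefore has rank at least two outside a finite set.

*Reduction to analytic paths.* Suppose $y(t)$ is a nonconstant Goh path in the chart. Its lift $\zeta=(y,\lambda)$ solves
$$\zeta'=H_u(\zeta):=(h_u,-\lambda Dh_u).$$
The set $J$ of times where $y'\ne0$ and the rank is at least two has positive measure. This is because $y'=0$ almost everywhere on the preimage of a finite set.

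Consider the semialgebraic set of pairs $(y,\lambda)$ with $\lambda\ne0$, rank at least two, and $\lambda\cdot h_p=\lambda\cdot[h_p,h_q]=0$ for all $p,q$. Choose a semialgebraic subset $Y$ of least dimension that $\zeta$ visits for a positive measure of times in $J$. After stratifying, $Y$ is an analytic submanifold.

At almost every such time, $\zeta'$ is tangent to $Y$. By minimality, the semialgebraic set
$$\Big\{\zeta\in Y:\ \exists u\ \Big(\sum u_p=1,\ H_u(\zeta)\in T_\zeta Y,\ h_u(y)\ne0\Big)\Big\}$$
has full dimension in $Y$. On some open part of $Y$, the witness $u$ can be chosen analytically in $\zeta$. An integral curve of $H_{u(\zeta)}$ is then an analytic solution of the Goh equations, with $\sum u_p=1$, nonzero velocity, and rank at least two. Its control need not be nonnegative.

*Counting conditions.* For such a curve, normalize $|\lambda(0)|=1$. Fix $y=y(0)$, $\lambda=\lambda(0)$, and $u(0),\dots,u^{(d-3)}(0)$. These data have dimension
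$$2\nu-1+(d-2)(m-1).$$
The equations $\lambda\cdot h_p(y)=0$ impose $m$ conditions on the $0$-jets.

Let $v=h_{u(0)}(y)\ne0$. For $0\le k\le d-2$, the $k$th time derivative of $\lambda\cdot[h_p,h_q]$ at $0$ vanishes. It has the form
$$\ell_q(h_p)-\ell_p(h_q)+(\text{terms in jets of order}\le k),\qquad\ell_q=\lambda\cdot D^{k+1}h_q(y)(v,\dots,v,\cdot).$$
As the derivatives of order $k+1$ vary, the covectors $\ell_q$ are arbitrary.

Suppose, after relabeling, that $h_1(y)$ and $h_2(y)$ are independent. The $2m-3$ expressions with $p<q$ and $p\le2$ can then take arbitrary values. To see this, set $\ell_1=0$, choose $\ell_2(h_1)$, and then choose $\ell_q(h_1)$ and $\ell_q(h_2)$ for $q\ge3$. Each order therefore imposes at least $2m-3$ new independent conditions.

Subtracting the dimension of the data, the systems that admit such a curve lie in a semialgebraic set of codimension at least
$$m+(d-1)(2m-3)-(2\nu-1)-(d-2)(m-1)=(m-2)(d+1)+4-2\nu.$$
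This is positive by (4). ∎

*Proof of Lemma 9.* The first step is to find a path in $X$ with four properties:

- its controls are bounded below by a positive constant;
- it is nonconstant on $[0,1]$;
- it returns arbitrarily close to $\xi(0)$ at arbitrarily large times;
- if $X=M_\infty$, then $\int_0^ta\to+\infty$.

If paths that are nonconstant on $[0,1]$ have positive $\mu$-measure, Poincaré recurrence and Birkhoff's theorem provide one.

Otherwise choose a path that is constant on $[0,1]$, with $A>0$ if $X=M_\infty$. Averaging its control over $[0,1]$ gives a positive vector $\bar u$ with $g_{\bar u}(\xi)=0$. If $X=M_\infty$, also $\sum\bar u_pa_p(\xi)>0$. By property 2 of Lemma 8, a small change of $(\xi,\bar u)$ makes $Dg_{\bar u}(\xi)$ invertible. Choose $\tau\in(0,1)$ so that $e^{\tau Dg_{\bar u}(\xi)}-I$ is invertible.

Let a $\tau$-periodic control take the values $(1-\varepsilon')\bar u+\varepsilon'e_p$ in turn, where $e_p$ are the unit vectors. For small $\varepsilon'>0$, the implicit function theorem gives a periodic path near $\xi$. If it were constant, all $g_p$ would vanish there, contrary to property 1. This path has the four properties.

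By property 3, the chosen path is not a Goh path on $[0,1]$. Apply the Goh theorem in reversed time. Nearby controls remain positive and can be normalized by a time change. So there is an open neighborhood $O$ of $\xi(0)$ from each point of which a control in $\mathcal U$ reaches $\xi(1)$ in time at most $2$. In particular, $O$ lies in one orbit. By Nagano's theorem, the fields are bracket generating on $O$.

Take a large $t$ with $\xi(t)\in O$, and form a closed path from three pieces:

1. a Krener word of duration at most $1$, from $\xi(t)$ to a point of $O$;
2. a path from that point to $\xi(1)$ in time at most $2$;
3. the original path from $\xi(1)$ to $\xi(t)$.

If $X=M_\infty$, the total integral is at least $\int_1^ta-3\max_p\|a_p\|_\infty$, which is positive for large $t$.

Approximate the control on pieces 2 and 3 by a word with positive durations. The preimage of $\xi(t)$ under the flow of this word is close to the endpoint of piece 1. A small change of the durations in piece 1 reaches that preimage exactly and retains full rank. Flow maps are diffeomorphisms, so the resulting cycle is regular. A positive integral stays positive. ∎

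*Proof of Theorem 10.* The algorithm interleaves three searches over rational boxes that contain $f$ in their interior.

*Search 1: stability.* Enumerate polynomials $\Psi$ with rational coefficients, and test (3) throughout the box by real quantifier elimination. Success proves stability through the Lyapunov function $|x|^2\,\Psi\circ\iota$. By the proof of Theorem 6, this search succeeds if every ergodic measure has $\int A\,d\mu<0$.

*Search 2: instability at the origin.* Look for a product of matrices $e^{t_iDf_{p_i}(0)}$, with rational $t_i>0$, whose spectral radius exceeds $1$ throughout the box.

The maximal ergodic average equals the limit of the maximal finite-time averages [13]. So $e^{\beta_0}$ is the joint spectral radius of the compact set of time-one transition matrices of the linearized system. By the Berger–Wang theorem [7], it exceeds $1$ exactly when some finite product has spectral radius above $1$. Rational words approximate all controls. Thus the search succeeds exactly when $\beta_0>0$, which proves instability by Lemma 3.

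*Search 3: cycles.* Look for a regular cycle in $M^\circ$, or one in $M_\infty$ with $\int a>0$. Periodic repetition gives an invariant measure, so either kind proves instability by Lemma 3.

Regular cycles persist when $f$ and the base point vary. Hence the base point, in a chart, and all but $\dim X$ durations can be taken rational, with invertible derivative in the remaining durations. Validated integration and an interval Newton test then verify the cycle throughout a small box. So this search succeeds whenever such a cycle exists.

*Termination.* The set $Z$ on which no search succeeds is closed. Let $\mathcal N'$ be a Borel null set containing $\mathcal N$ and the exceptions to Lemma 8.

Let $f\in Z\setminus\mathcal N'$. Failure of Search 2 gives $\beta_0<0$. Failure of Search 1 gives an ergodic measure with $\int A\,d\mu\ge0$, which cannot live over $M_0$. Since $\beta_\infty\ne0$, it follows that:

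$(\ast)$ there is an ergodic measure over $M^\circ$, or one over $M_\infty$ with $\int A\,d\mu>0$.

Let $\bar f=\frac1m\sum f_p$ and $f_p^\rho=\bar f+\rho(f_p-\bar f)$. Suppose both $f$ and $f^\rho$ lie in $Z\setminus\mathcal N'$ for some $0<\rho<1$. The fields $g_p$ and functions $a_p$ are linear in $f_p$. So a control $u$ for $f^\rho$ acts exactly as the control
$$\rho u_p+(1-\rho)/m$$
for $f$. The measure that $(\ast)$ provides for $f^\rho$ thus becomes a measure for $f$ that satisfies the hypotheses of Lemma 9. Search 3 then succeeds on $f$, a contradiction.

Therefore $Z\setminus\mathcal N'$ meets each ray $\{f^\rho:\rho>0\}$ at most once. Fubini's theorem in polar coordinates on the differences $(f_p-\bar f)_p$ shows that $Z$ is null. ∎

## B Counterexample

*Proof of Proposition 11.* In polar coordinates, $h$ is
$$r'=r^3(5\cos2\vartheta-1),\qquad\vartheta'=r^2.$$
The function $W=re^{-(5/2)\sin2\vartheta}$ is comparable to $r$ and has bounded gradient. Along (5), it satisfies $W'=-(1+r^2)W$. By (8), it is a common Lyapunov function for all nearby modes. So all nearby systems lie in $\operatorname{int}\mathcal S$.

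The obstruction adapts the argument of [15]. The cubic part of a nearby mode has the form $r'=r^3a(\vartheta)$, $\vartheta'=r^2b(\vartheta)$, with $b>0$. Suppose a polynomial satisfies the premises of CLF. Its leading form is $r^{2N}p(\vartheta)$, with $N\ge1$, $p\ge0$, and $p\not\equiv0$. The terms of highest degree in its Lie derivative give
$$2Nap+bp'\le0.$$
If $p$ had a zero, Grönwall's inequality and periodicity would force $p\equiv0$. Hence $p>0$.

By the Fejér–Riesz theorem, $p=C\prod_{j=1}^N|1-\zeta_je^{2i\vartheta}|^2$ with $|\zeta_j|<1$. The harmonic of frequency two in $(\log p)'$ therefore has amplitude at most $4N$.

Multiply $2Na/b+(\log p)'\le0$ by $1+\cos2\vartheta\ge0$ and integrate. This gives
$$\int_0^{2\pi}\frac ab\,(1+\cos2\vartheta)\,d\vartheta\le2\pi .$$
For $h$, the integral equals $3\pi$. It depends continuously on the coefficients, so the inequality fails throughout a neighborhood of (5), for every $N$. ∎
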